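# An approximate maximum principle along rows and columns for nonsmooth Roesser systems with small steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of Roesser systems on an $r\times s$ grid with steps $1/r$ and $1/s$, bounded Lipschitzian data, closed convex control sets and finitely many equality constraints. Neither the dynamics nor the cost need be convex in the control. Let $h=1/\min\{r,s\}$. With one system of multipliers and total error $O(h^{1/3})$, a globally optimal control satisfies the pointwise maximum condition and also maximum conditions along whole rows and columns of the grid. The adjoint inclusions use generalized gradients collected over a neighbourhood of radius $O(h^{1/3})$. For the pointwise condition alone, $1/3$ can be replaced by $1/2$. Both error exponents are best possible. Studniarski's necessary conditions are a limiting case of the main theorem.

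**Keywords:** Two-dimensional discrete systems, Roesser's model, variational maximum principle, generalized gradients, vector balancing.

## 1. Introduction

The purpose of this paper is to add global maximum conditions to the known necessary conditions for nonsmooth Roesser systems, without assuming that the data are convex in the control.

Smooth 2-D discrete systems were studied by Vasil'ev and Kirillova (1967), and multidimensional systems linear in the state by Zyskowski (1993). For Lipschitzian Roesser systems, Studniarski (1998, Theorem 3.1) obtained adjoint inclusions and a stationarity condition in the control. He deduced a pointwise maximum principle when the dynamics are affine and the cost is convex in the control. Limiting subdifferentials (Mordukhovich, 2006) sharpen such inclusions, but the resulting conditions remain local.

Without convexity the exact discrete maximum principle is false. For systems with a small step it has approximate versions; see Gabasov and Kirillova (1966), Mordukhovich (1988), and Mordukhovich and Shvartsman (2004, 2013). These concern 1-D systems with dynamics smooth in the state, and equality constraints, where present, are relaxed. For smooth continuous Goursat–Darboux systems, Srochko (1984) found a condition stronger than the pointwise one: the optimal control solves auxiliary control problems along the characteristics. See also Arguchintsev and Poplevko (2008). Our row and column conditions are modelled on this *variational maximum principle*. We know of no earlier version of it for nonsmooth discrete systems.

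Our main result, Theorem 3.1, is a family of necessary conditions depending on two parameters. In one limit it gives Studniarski's theorem in full (Remark 3.1). Other values give the pointwise, row and column conditions with common multipliers and error $O(h^{1/3})$, where $h$ is the step, or the pointwise condition with error $O(h^{1/2})$ (Theorem 4.1). The equality constraints are kept exact, and both exponents are sharp (Theorem 4.2). For smooth data there is also a converse: the row and column conditions control every change of the control on a small set of points outside the last row and column (Theorem 4.3).

The new conditions concern global minima, and they are informative when $h$ is small relative to the bounds on the data. They use enlarged generalized gradients, which cannot be avoided (Remark 4.1).

The proof uses smoothing and Brouwer's theorem, in the tradition of Halkin (1966) and Warga (1976). It also uses randomized rounding (Raghavan and Thompson, 1987) and a theorem of Banaszczyk (2012). The main step is Lemma 3.1, which realizes mixtures of large variations along many crossing lines by ordinary controls, continuously in a parameter.

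## 2. Definitions and preliminaries

We write $(\cdot\mid\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm. For a tuple of state or control vectors, $|\cdot|_\infty$ is the largest Euclidean norm of its members. If $f$ is Lipschitzian, $\partial f$ is its generalized gradient (Clarke, 1983). Following Goldstein (1977), put
$$\partial_\rho f(z):=\operatorname{co}\bigcup_{|z'-z|_\infty\le\rho}\partial f(z'),\qquad \rho\ge0 .$$
This set is convex and compact, and $\partial_0f=\partial f$. If $f$ is mollified with a kernel supported in $\{|z|_\infty\le\sigma\}$, the gradient of the result at $z$ is an average of gradients of $f$. It therefore lies in $\partial_\sigma f(z)$.

Fix positive integers $r,s$ and put $h:=1/\min\{r,s\}$,
$$S:=\{0,\dots,r\}\times\{0,\dots,s\},\quad K:=S\setminus\{(r,s)\},\quad K^\circ:=\{(i,j)\in S: i<r,\ j<s\}.$$
Let $\alpha_i=1/r$ for $i<r$, $\beta_j=1/s$ for $j<s$, and $\alpha_r=\beta_s=1$. The weights $\omega_{ij}:=\alpha_i\beta_j$ define a measure $\omega$ on $S$ of mass $4$.

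**PROPOSITION 2.1** *Let $M\ge1$, and let nonnegative arrays $E,P$ on $S$ satisfy*
$$E_{ij}\le P_{ij}+\frac Mr\sum_{i'<i}E_{i'j}+\frac Ms\sum_{j'<j}E_{ij'} .\tag{1}$$
*Then $\max E\le C\max P$ and $\sum\omega_{ij}E_{ij}\le C\sum\omega_{ij}P_{ij}$, where $C$ depends only on $M$.*

Proof. Put $\Lambda=4M$. Since $r^{-1}\sum_{i'<i}e^{\Lambda i'/r}\le e^{\Lambda i/r}/\Lambda$, the linear operator on the right of (1) has norm at most $1/2$ for the norm $\max e^{-\Lambda(i/r+j/s)}|E_{ij}|$. This gives the first estimate.

Next, let $\theta_i=e^{-\Lambda i/r}$ for $i<r$ and $\theta_r=e^{-\Lambda}/\Lambda$. Define $\theta'_j$ in the same way with $s$. Then $\sum_{i>i'}\alpha_i\theta_i\le\theta_{i'}/\Lambda$ for $i'<r$. Hence the operator also has norm at most $1/2$ for the norm $\sum\omega_{ij}\theta_i\theta'_j|E_{ij}|$, which gives the second estimate. ∎

**PROPOSITION 2.2** *(Bárány and Grinberg, 1981; Banaszczyk, 2012). Any sequence of $L$ vectors in the Euclidean unit ball of $\mathbb R^d$ can be given signs so that all partial sums have norm at most $\min\{2d,\ C_0(\sqrt d+\sqrt{\log L})\}$, where $C_0$ is an absolute constant.*

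A recent preprint (OpenAI, 2026) removes the logarithm, but we do not need this. The next statement follows by the binary rounding argument of Lovász, Spencer and Vesztergombi (1986).

**PROPOSITION 2.3** *Let $V_1,\dots,V_L$ be subsets of the unit ball of $\mathbb R^d$, and let $y_l\in\operatorname{co}V_l$. There are $v_l\in V_l$ such that all partial sums of the sequence $(v_l-y_l)$ have norm at most $C_0'\min\{d,\sqrt{d+\log L}\}$, where $C_0'$ is an absolute constant.*

Proof. Let $B$ be the bound of Proposition 2.2 for $L(d+1)$ vectors. Write each $y_l$ as a convex combination of at most $d+1$ points of $V_l$. Changing the partial sums by at most $1$, we may assume that all coefficients are multiples of $2^{-N}$ for some $N\ge1$.

For each $l$, an even number of coefficients are odd multiples of $2^{-N}$. Group the corresponding points into pairs $v,v'$. List the vectors $(v-v')/2$ in order of increasing $l$ and apply Proposition 2.2. In each pair, move the mass $2^{-N}$ from one point to the other according to the sign obtained.

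The coefficients become nonnegative multiples of $2^{1-N}$, and the partial sums change by at most $2^{1-N}B$. Repeat until all coefficients are integers. The total change is at most $1+2B$. ∎

The following alternative takes the place of a multiplier rule.

**THEOREM 2.1** *Let $Z$ be a compact convex subset of a Euclidean space, let $\bar z\in Z$, and let $G=(G_0,G_1)$ be a smooth map of that space into $\mathbb R\times\mathbb R^k$. Suppose that $\eta>0$ and $|G(\bar z)|\le\eta$. Put $c_k=4+2\sqrt k$ and $Q=[-2\eta,2\eta]^k$. Then at least one of the following holds:*

*(i) there are $z\in Z$ and a unit vector $\mu=(\lambda,w)$, $\lambda\ge0$, such that $(\mu\mid G'(z)(z'-\bar z))\ge-c_k\eta$ for all $z'\in Z$;*

*(ii) there is a continuous $\zeta:Q\to Z$ such that every continuous $\hat G:Q\to\mathbb R^{1+k}$ with $|\hat G-G\circ\zeta|\le\eta$ takes a value in $(-\infty,0)\times\{0\}$.*

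Proof. Suppose that (i) fails. By compactness and a partition of unity, there is a Lipschitzian map $V(z,\mu)\in Z$, defined for all $z,\mu$ as in (i), with
$$(\mu\mid G'(z)(V(z,\mu)-\bar z))<-c_k\eta .$$
For $t\in Q$ put $R(z,t)=(\max\{G_0(z)+3\eta,0\},\,G_1(z)-t)$. Let $\chi$ be a Lipschitzian function with values in $[0,1]$, equal to $0$ on $[0,\eta/2]$ and to $1$ on $[\eta,\infty)$. On the time interval $[0,1]$ solve
$$\dot z=\chi(|R|)\,\bigl(V(z,R/|R|)-\bar z\bigr),\qquad z(0)=\bar z .$$
The right side is taken to be zero when $R=0$, and is extended outside $Z$ by projecting $z$ onto $Z$. It is Lipschitzian in $(z,t)$ and has values in $Z-\bar z$. Hence the solution stays in $Z$, and $\zeta(t):=z(1)$ is continuous.

Along the solution, $|R|^2$ has derivative $2(R\mid G'(z)\dot z)$. Thus $|R|$ does not increase, and it decreases at a rate of at least $c_k\eta$ while $|R|\ge\eta$. Initially $|R|\le c_k\eta$, so $|R(\zeta(t),t)|\le\eta$.

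For $\hat G$ as in (ii), this gives $\hat G_0\le-\eta$ and $|\hat G_1(t)-t|\le2\eta$. By Brouwer's theorem the map $t\mapsto t-\hat G_1(t)$ has a fixed point in $Q$, and $\hat G_1$ vanishes there. ∎

## 3. Necessary optimality conditions in the general case

Let $x_{ij}\in\mathbb R^{n_1}$ and $y_{ij}\in\mathbb R^{n_2}$ be the horizontal and vertical states. Consider the system
$$x_{i+1,j}=\varphi^h_{ij}(x_{ij},y_{ij},u_{ij}):=x_{ij}+\tfrac1r\,a_{ij}(x_{ij},y_{ij},u_{ij}),\qquad i<r,\ j\le s,\tag{2}$$
$$y_{i,j+1}=\varphi^v_{ij}(x_{ij},y_{ij},u_{ij}):=y_{ij}+\tfrac1s\,b_{ij}(x_{ij},y_{ij},u_{ij}),\qquad i\le r,\ j<s.\tag{3}$$
The states are determined by the control $u$ and the boundary data $\xi=(x_{00},\dots,x_{0s},y_{00},\dots,y_{r0})$. We require
$$\xi\in\Xi,\qquad u_{ij}\in U_{ij}\subset\mathbb R^m,\quad (i,j)\in K,\tag{4}$$
where $\Xi$ and $U_{ij}$ are closed and convex. Define
$$\Phi=(J,\Psi):=\sum_{(i,j)\in K}\omega_{ij}\,c_{ij}(x_{ij},y_{ij},u_{ij})+g(\xi,x_{rs},y_{rs})\in\mathbb R\times\mathbb R^k,\tag{5}$$
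where $k\ge0$. The problem is
$$\text{minimize } J\ \text{ subject to (2)–(4) and }\Psi=0.\tag{6}$$

Put $a_{rj}=0$, $b_{is}=0$ and $F_{ij}=(a_{ij},b_{ij},c_{ij})$. We assume throughout that, for some $M\ge1$,

**(A)** $|F_{ij}|\le M$, and all $F_{ij}$ and $g$ are Lipschitzian with constant $M$ with respect to $|\cdot|_\infty$.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $M,k,n_1,n_2$. In particular, they do not depend on $r$ or $s$.

Let $(\bar\xi,\bar u)$ be feasible, with states $\bar x,\bar y$. Given $\mu\in\mathbb R^{1+k}$ and $p_{ij}\in\mathbb R^{n_1}$, $q_{ij}\in\mathbb R^{n_2}$ for $(i,j)\in S$, put $p_{r+1,j}=0$, $q_{i,s+1}=0$ and
$$H_{ij}:=(p_{i+1,j}\mid\varphi^h_{ij})+(q_{i,j+1}\mid\varphi^v_{ij})-\omega_{ij}(\mu\mid c_{ij}),\qquad(i,j)\in K.\tag{7}$$
Write $p^0=(p_{00},\dots,p_{0s},q_{00},\dots,q_{r0})$. A *multiplier of radius $\rho$* is a collection $(\mu,p,q,\nu,\kappa)$ such that $\mu=(\lambda,w)$, $\lambda\ge0$, $|\mu|=1$, and
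$$(p_{ij},q_{ij},\nu_{ij})\in\partial_\rho H_{ij}(\bar x_{ij},\bar y_{ij},\bar u_{ij}),\qquad(i,j)\in K,\tag{8}$$
$$(p^0-\kappa,\,-p_{rs},\,-q_{rs})\in\partial_\rho(\mu\mid g)(\bar\xi,\bar x_{rs},\bar y_{rs}).\tag{9}$$
Its *stationarity defect* is
$$\Delta_0:=\sup\Bigl\{(\kappa\mid\xi-\bar\xi)+\sum_K(\nu_{ij}\mid u_{ij}-\bar u_{ij})\Bigr\},\tag{10}$$
where $(\xi,u)$ satisfies (4) and $|(\xi,u)-(\bar\xi,\bar u)|_\infty\le1$. Thus $\Delta_0=0$ means that $\kappa$ and $\nu_{ij}$ belong to the normal cones $N(\bar\xi\mid\Xi)$ and $N(\bar u_{ij}\mid U_{ij})$.

A *site* is one of the following subsets of $K$:

- a single point;
- a *row* $\{0,\dots,r\}\times\{j\}$ with $j<s$;
- a *column* $\{i\}\times\{0,\dots,s\}$ with $i<r$.

Every site $e$ has $\omega(e)\le2h$, and every point belongs to at most three sites. A *control on $e$* is an element $v$ of $\prod_{(i,j)\in e}U_{ij}$.

For a single point put $\mathcal H_e(v)=H_{ij}(\bar x_{ij},\bar y_{ij},v)$. For the $j$th row, solve the horizontal equation with the vertical state frozen,
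$$X_0=\bar x_{0j},\qquad X_{i+1}=\varphi^h_{ij}(X_i,\bar y_{ij},v_i),\tag{11}$$
and put
$$\mathcal H_e(v):=\sum_{i=0}^r\bigl[(q_{i,j+1}\mid\varphi^v_{ij})-\omega_{ij}(\mu\mid c_{ij})\bigr](X_i,\bar y_{ij},v_i).\tag{12}$$
Note that (11) is the nonlinear equation itself, and $X$ need not be close to $\bar x$. For the $i$th column, solve $Y_0=\bar y_{i0}$, $Y_{j+1}=\varphi^v_{ij}(\bar x_{ij},Y_j,v_j)$, and put
$$\mathcal H_e(v):=\sum_{j=0}^s\bigl[(p_{i+1,j}\mid\varphi^h_{ij})-\omega_{ij}(\mu\mid c_{ij})\bigr](\bar x_{ij},Y_j,v_j).$$
The defects in the maximum conditions are
$$\Delta(e):=\sup_v\mathcal H_e(v)-\mathcal H_e(\bar u|_e)\ge0,\qquad \Delta_1:=\sum_{\text{points}}\Delta(e),\qquad\Delta_2:=\sum_{\text{rows and columns}}\Delta(e).$$

**THEOREM 3.1** *Assume (A), and let $(\bar\xi,\bar u)$ be a global minimum point of (6). Let $0<\delta\le1$, and let either $\tau=0$ or $h\le\tau\le\delta$. Then:*

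*(a) there is a multiplier of radius $C\delta$ such that*
$$\delta\Delta_0+\tau(\Delta_1+\Delta_2)\le C\bigl(\tau\delta+\sqrt{\tau h}\bigr);\tag{13}$$

*(b) there is a multiplier of radius $C\delta$ such that*
$$\delta\Delta_0+\tau\Delta_1\le C(\tau\delta+h).\tag{14}$$

We prove the two parts together. In case (a), let $\mathcal E$ be the family of all sites and let $\varepsilon=\sqrt{\tau h}$. In case (b), let $\mathcal E$ consist of the single points and let $\varepsilon=h$.

The *effect* of a control $v$ on $e$ is the array $\Gamma(e,v)$ on $K$ which vanishes outside $e$ and has the following entry at $(i,j)\in e$. Bars denote values on the reference process.
$$\Gamma(e,v)_{ij}=\begin{cases}F_{ij}(\bar x_{ij},\bar y_{ij},v)-\bar F_{ij}&\text{for a point},\\ (0,b_{ij},c_{ij})(X_i,\bar y_{ij},v_i)-(0,\bar b_{ij},\bar c_{ij})&\text{for a row},\\ (a_{ij},0,c_{ij})(\bar x_{ij},Y_j,v_j)-(\bar a_{ij},0,\bar c_{ij})&\text{for a column}.\end{cases}$$
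The entries have norm at most $2M$, and $\Gamma(e,\bar u|_e)=0$. With $\pi_{ij}:=(p_{i+1,j}/r,\ q_{i,j+1}/s,\ -\omega_{ij}\mu)$ we have
$$\sum_K(\pi_{ij}\mid\Gamma(e,v)_{ij})=\mathcal H_e(v)-\mathcal H_e(\bar u|_e).\tag{15}$$

Given an array $\gamma=(\gamma^a,\gamma^b,\gamma^c)$, the *forced system* is obtained by replacing $F_{ij}$ with $F_{ij}+\gamma_{ij}$ in (2), (3) and (5). Denote the resulting value of (5) by $\Phi(\xi,u,\gamma)$.

Let $Z$ be the compact convex set of all $z=(\xi,u,(\gamma_e)_{e\in\mathcal E})$ such that (4) holds and
$$|(\xi,u)-(\bar\xi,\bar u)|_\infty\le\delta,\qquad\gamma_e\in\tau\,\overline{\operatorname{co}}\{\Gamma(e,v):v\text{ a control on }e\}.$$
For $z\in Z$ write $\gamma=\sum_e\gamma_e$. Then $|\gamma_{ij}|\le6M\tau$. By Proposition 2.1, the states of the forced system satisfy
$$|x_{ij}-\bar x_{ij}|+|y_{ij}-\bar y_{ij}|\le C\delta,\qquad(i,j)\in S.\tag{16}$$

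**LEMMA 3.1** *Let $h\le\tau\le\delta$, and let $t\mapsto(\xi(t),u(t),(\gamma_e(t)))$ be a continuous map of a cube $Q\subset\mathbb R^k$ into $Z$. There is a continuous map $\hat u:Q\to\prod_KU_{ij}$ such that*
$$|\Phi(\xi(t),\hat u(t),0)-\Phi(\xi(t),u(t),\gamma(t))|\le C_1(\tau\delta+\varepsilon),\qquad t\in Q,\tag{17}$$
*where $C_1$ depends only on $M,k,n_1,n_2$.*

Proof. Note that $h\le\varepsilon$. Define linear maps and a seminorm on arrays by
$$A_{ij}\gamma=\frac1r\sum_{i'<i}\gamma^a_{i'j},\qquad B_{ij}\gamma=\frac1s\sum_{j'<j}\gamma^b_{ij'},\qquad I\gamma=\sum_K\omega_{ij}\gamma^c_{ij},$$
$$\|\gamma\|=\sum_S\omega_{ij}\bigl(|A_{ij}\gamma|+|B_{ij}\gamma|\bigr)+|I\gamma| .$$
If $T$ is one of these maps and $m_e=\sup_v|T\Gamma(e,v)|$, then
$$m_e\le4Mh,\qquad\sum_em_e\le24M.\tag{18}$$
For $I$ this follows from $m_e\le2M\omega(e)$. The map $A_{ij}$ vanishes on the effects of rows, while at most $r$ columns and $r$ points contribute to it, each at most $2M/r$. The case of $B_{ij}$ is symmetric. In particular, $\|\Gamma(e,v)\|\le Ch$.

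*Step 1: rounding at finitely many parameter values.* Number the sites of $\mathcal E$ as $e_1,\dots,e_L$. In case (a) the order is arbitrary. In case (b), list first the points of $K^\circ$ in order of nondecreasing $i/r+j/s$. Then list the points $(i,s)$ by increasing $i$, and finally the points $(r,j)$ by increasing $j$.

Subdivide $Q$ into equal small cubes. Let $(\theta_n)$ be the piecewise multilinear partition of unity indexed by their vertices. Two vertices are called *adjacent* if they belong to one small cube. For a sufficiently fine subdivision we can choose $\gamma^n_e\in\tau\operatorname{co}\{\Gamma(e,v)\}$ so that
$$\sum_e\|\gamma_e(t)-\gamma^n_e\|\le h\quad\text{whenever }\theta_n(t)>0 .$$

At each vertex $n$ we shall declare some sites *active* and assign a control to each of them. Let $\Gamma^n_e$ be the effect of that control, or zero if $e$ is inactive. Let $W_n$ be the union of the active sites. Let $O_{nn'}$ be the set of points lying in two distinct sites, one active at $n$ and the other at $n'$. We claim that the choices can be made so that
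$$\max_l\Bigl\|\sum_{l'\le l}(\Gamma^n_{e_{l'}}-\gamma^n_{e_{l'}})\Bigr\|\le C\varepsilon,\qquad\omega(W_n)\le C\tau,\qquad\omega(O_{nn'})\le C\tau^2\tag{19}$$
whenever $n,n'$ are equal or adjacent.

*Case (a).* Treat the vertices one after another. At the vertex $n$, activate each site with probability $\tau$, and draw its control according to the convex combination representing $\gamma^n_e/\tau$. Do this independently for all sites. Then $\mathbb E\Gamma^n_e=\gamma^n_e$.

For each $T$ in (18), the images under $T$ of the partial sums in (19) form a martingale. Its second moment is at most $\tau\sum m_e^2\le96M^2\tau h$. By Doob's inequality, the first quantity in (19) has expectation at most $C\sqrt{\tau h}$. Also
$$\mathbb E\,\omega(W_n)\le12\tau,\qquad\mathbb E\,\omega(O_{nn})\le12\tau^2,\qquad\mathbb E\sum_{n'}\omega(O_{nn'})\le3\tau\sum_{n'}\omega(W_{n'}),$$
where $n'$ runs over the fewer than $3^k$ adjacent vertices already treated.

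By Markov's inequality, there is a choice for which each of these four quantities is at most five times the stated bound. In particular $\omega(W_n)\le60\tau$ at every vertex, so the constants do not accumulate. This proves (19).

*Case (b).* Distinct sites are now disjoint, so $O_{nn'}$ is empty. Put $d_0=n_1+n_2+k+2$. At the site $e=\{(i,j)\}$, encode the choice "active with control $v$" by $(\Gamma(e,v)_{ij},1)\in\mathbb R^{d_0}$, and the choice "inactive" by $0$. The target vector $((\gamma^n_e)_{ij},\tau)$ is a convex combination of these vectors. Let $D_{ij}$ denote the chosen vector minus the target.

On each of the edges $j=s$ and $i=r$, Proposition 2.3 in dimension $d_0$ gives choices for which the partial sums of the $D_{ij}$ are bounded by $C$. These edges therefore contribute $O(h)$ to the first quantity in (19), and $O(\tau+h)$ to the second.

On $K^\circ$, work in $(\mathbb R^{d_0})^{s+r}$, with one block for each row and one for each column. Copy the vector belonging to $(i,j)$ into the blocks of row $j$ and column $i$. Since $\log(rs)\le r+s$, Proposition 2.3 gives choices for which all partial sums of the errors have norm at most $C\sqrt{r+s}$. Let $\Sigma^j_l$ be the sum of the $D_{ij}$ over those points of row $j$ which are among the first $l$ points of $K^\circ$. By the Cauchy–Schwarz inequality,
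$$\frac1{rs}\sum_{j<s}|\Sigma^j_l|\le\frac{C\sqrt{s(r+s)}}{rs}\le Ch\qquad\text{for all }l.\tag{20}$$
The last coordinate in (20), together with the edge estimate, gives $\omega(W_n)\le C\tau$. The other coordinates bound the terms with $I$ and $A_{rj}$ in the seminorm of the $l$th partial sum over $K^\circ$. The terms with $A_{is}$ vanish.

For $(i,j)\in K^\circ$ put $\iota=i+\lfloor jr/s\rfloor<2r$. Let $l(\iota)$ be the number of points $(i',j')\in K^\circ$ with $i'/r+j'/s<\iota/r$. A point $(i',j)$ is among these exactly when $i'<i$. Hence $A_{ij}$, applied to the $l$th partial sum, has norm at most $r^{-1}|\Sigma^j_{\min\{l,l(\iota)\}}|$. For fixed $j$, different $i$ give different $\iota$. Summing with the weights $1/(rs)$ and using (20) for each $\iota$, we obtain at most $r^{-1}\cdot2r\cdot Ch$. The terms with $B_{ij}$ are treated symmetrically. Thus (19) holds in case (b) too.

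*Step 2: joining the choices continuously.* For $t\in Q$, divide $[0,L]$ into consecutive intervals of lengths $L\theta_n(t)$, in a fixed order of the vertices. Let $\theta_{ln}(t)$ be the length of the intersection of the $n$th interval with $[l-1,l]$. These functions are continuous, and $\sum_n\theta_{ln}=1$.

Start from $u(t)$. For $l=1,\dots,L$ in turn, replace the current control on $e_l$ by $\sum_n\theta_{ln}(t)v_{ln}$. Here $v_{ln}$ is the assigned control if $e_l$ is active at $n$, and is the current control on $e_l$ otherwise. The result $\hat u(t)$ is continuous in $t$, and it lies in $\prod U_{ij}$ by convexity.

Fix $t$ and omit it from the notation. At most $2^k$ vertices have $\theta_n>0$, and they are pairwise adjacent. Call $e_l$ *split* if no $\theta_{ln}$ equals $1$. There are fewer than $2^k$ split sites. Every other site has $\theta_{ln}=1$ for exactly one $n$; we call it *active* if it is active at that vertex.

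Let $\hat\gamma$ be the sum of the effects of the active sites, and let $W$ be the union of these sites. Call a point *bad* if it lies in a split site or in two active sites, and let $W_*$ be the set of bad points. The sites belonging to one vertex have consecutive numbers, so (19) gives
$$\|\hat\gamma-\gamma\|\le C\varepsilon,\qquad\omega(W)\le C\tau,\qquad\omega(W_*)\le C(\tau^2+h).\tag{21}$$
At a point which is not bad, $\hat u$ equals the control of the active site containing that point, or equals $u$ if there is no such site.

*Step 3: comparison of the states.* Let $(x,y)$ be the states for $(\xi,u,\gamma)$, and let $(\hat x,\hat y)$ be those for $(\xi,\hat u,0)$. They need not be uniformly close, so we introduce a comparison array $x^*$. It equals the solution $X$ of (11) on each active row, $\hat x$ on each split row, and $x$ elsewhere. Define $y^*$ in the same way with columns. Put
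$$E_{ij}=|\hat x_{ij}-x^*_{ij}|+|\hat y_{ij}-y^*_{ij}|,\qquad\vartheta=\delta\mathbf 1_W+\mathbf 1_{W_*}.$$

Omitting the indices $i,j$, we claim that
$$F(\hat x,\hat y,\hat u)-F(x,y,u)-\hat\gamma=O(E+\vartheta)\tag{22}$$
in the following components:

- in the $c$-component, always;
- in the $a$-component, outside active and split rows;
- in the $b$-component, outside active and split columns.

We also claim that, on an active row with control $v$,
$$a(\hat x,\hat y,\hat u)-a(X,\bar y,v)=O(E+\vartheta),\tag{23}$$
and symmetrically on an active column.

At bad points these claims follow from boundedness. At any other point, replace $(\hat x,\hat y)$ by $(x^*,y^*)$, with error at most $ME$. If the point is outside $W$, then $(x^*,y^*,\hat u)=(x,y,u)$ and $\hat\gamma=0$. Otherwise the point lies in exactly one active site. The triple $(x^*,y^*,\hat u)$ is then $(x,y,v)$, $(X,y,v)$ or $(x,Y,v)$, according as that site is a point, a row or a column. By (16), replacing $x,y,u$ with $\bar x,\bar y,\bar u$ causes an error $O(\delta)$. After this replacement, (22) is the definition of the effect and (23) is an identity. The claims follow.

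Now sum along each horizontal line. If it is neither an active nor a split row, (22) gives
$$|\hat x_{ij}-x^*_{ij}|\le|A_{ij}(\hat\gamma-\gamma)|+\frac Cr\sum_{i'<i}(E+\vartheta)_{i'j}.$$
On an active row, (23) gives the same estimate with the first term replaced by $|x_{0j}-\bar x_{0j}|\le\delta\le\vartheta_{ij}$. On a split row the left side is zero. Add the corresponding vertical estimates and apply Proposition 2.1. By (21),
$$\sum_S\omega_{ij}(E+\vartheta)_{ij}\le C\Bigl(\|\hat\gamma-\gamma\|+\sum_S\omega_{ij}\vartheta_{ij}\Bigr)\le C(\tau\delta+\varepsilon).$$

At the corner $(r,s)$ we have $x^*=x$, $y^*=y$ and $\omega_{rs}=1$. The last estimate therefore bounds the difference of the values of $g$. Together with (21) and the $c$-component of (22), it also bounds the difference of the sums in (5). This proves (17). ∎

*Proof of Theorem 3.1.* Adding a constant to $g$, assume that $\Phi(\bar\xi,\bar u,0)=0$. Put $\eta_0=C_1(\tau\delta+\varepsilon)$ if $\tau>0$, and $\eta_0=0$ if $\tau=0$. Fix $\eta>\eta_0$.

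Mollify all $F_{ij}$ and $g$ at a scale $\sigma\le\delta$, leaving the effects and the set $Z$ unchanged. Let $G(z)$ be the value of (5) for the mollified forced system. The map $G$ is smooth, and for small $\sigma$ we have $|G-\Phi|\le\eta-\eta_0$ on $Z$.

Apply Theorem 2.1 with $\bar z=(\bar\xi,\bar u,0)$. Suppose that (ii) holds. Apply Lemma 3.1 to $\zeta$, or take $\hat u=u$ if $\tau=0$. The continuous map $\hat G(t)=\Phi(\xi(t),\hat u(t),0)$ is within $\eta$ of $G\circ\zeta$. Hence some process satisfying (2)–(4) has $\Psi=0$ and $J<0$, contrary to optimality.

Thus (i) holds for some $z$ and $\mu$. The mollified data satisfy (A) and differ from the original data by at most $M\sigma$. Hence the states of the mollified forced system at $z$ satisfy (16). Define $p,q,\nu$ backwards from $(r,s)$, and then $\kappa$, by (8) and (9), replacing the right sides with the gradients of the mollified functions along this process. By the observation on mollification in Section 2, we obtain a multiplier of radius $C\delta$.

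Keep these vectors fixed. Every process of the mollified forced system satisfies the identity
$$-(\mu\mid G)=\sum_K\bigl[H_{ij}+(\pi_{ij}\mid\gamma_{ij})\bigr]-\sum_{S,\ i\ge1}(p_{ij}\mid x_{ij})-\sum_{S,\ j\ge1}(q_{ij}\mid y_{ij})-(\mu\mid g),\tag{24}$$
where $H_{ij}$ and $g$ are formed from the mollified data. When (24) is differentiated at $z$, the state variations cancel, leaving
$$-(\mu\mid G'(z)(z'-\bar z))=(\kappa\mid\xi'-\bar\xi)+\sum_K(\nu_{ij}\mid u'_{ij}-\bar u_{ij})+\sum_K(\pi_{ij}\mid\gamma'_{ij}).$$
Take the supremum over $z'\in Z$. By (i), (10) and (15),
$$\delta\Delta_0+\tau\sum_{e\in\mathcal E}\Delta(e)\le c_k\eta .$$
For $\tau>0$, the choice $\eta=2\eta_0$ gives (13) and (14).

For $\tau=0$, let $\eta\downarrow0$ and use the continuity of $\Delta_0$ in $(\kappa,\nu)$, together with the following fact. Any sequence of multipliers whose radii tend to $\rho$ has a subsequence converging to a multiplier of radius $\rho$. Indeed, (8) and (9) bound the multipliers by backward induction. Along a convergent subsequence, the functions in (8) and (9) differ from their limits by functions whose Lipschitz constants tend to zero. Carathéodory's theorem and the closedness of the graph of $\partial$ then permit passage to the limit. ∎

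**REMARK 3.1** Theorem 3.1 contains Theorem 3.1 of Studniarski (1998), with no restriction on the step. That theorem concerns a local minimum for locally Lipschitzian dynamics $\varphi^h_{ij},\varphi^v_{ij}$, costs $f_{ij},f$, and constraints $\psi^h_j(x_{0j})=0$, $\psi^v_i(y_{i0})=0$, $\psi(x_{rs},y_{rs})=0$. Put
$$a_{ij}=r(\varphi^h_{ij}-x),\quad b_{ij}=s(\varphi^v_{ij}-y),\quad c_{ij}=(f_{ij}/\omega_{ij},0),\quad g=(f,\psi,(\psi^h_j),(\psi^v_i)).$$
Cut these functions off away from the reference process, so that (A) holds for some $M$. Let $\Xi$ be a small ball about $\bar\xi$, and intersect each $U_{ij}$ with a small ball about $\bar u_{ij}$. The minimum is then global.

Take $\tau=0$ and let $\delta\downarrow0$. The compactness just proved gives a multiplier of radius $0$ with $\kappa=0$ and $\nu_{ij}\in N(\bar u_{ij}\mid U_{ij})$. The partial generalized gradients in that paper are projections of the full ones. Projecting (8) and (9) therefore gives its conditions (19)–(25).

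**REMARK 3.2** If $k=0$, no site is split in Step 2. Fixing $(\xi,u)=(\bar\xi,\bar u)$ in the definition of $Z$, we then obtain (13) and (14), without the term $\delta\Delta_0$, for arbitrary sets $\Xi$ and $U_{ij}$. This includes finite control sets.

## 4. The maximum principle

We now choose the parameters in Theorem 3.1 so as to balance the errors.

**THEOREM 4.1** *Assume (A), and let $(\bar\xi,\bar u)$ be a global minimum point of (6). Then:*

*(a) there is a multiplier of radius $Ch^{1/3}$ with $\Delta_0+\Delta_1+\Delta_2\le Ch^{1/3}$;*

*(b) there is a multiplier of radius $Ch^{1/2}$ with $\Delta_0+\Delta_1\le Ch^{1/2}$.*

Proof. Take $\tau=\delta=h^{1/3}$ in (13), and $\tau=\delta=h^{1/2}$ in (14). ∎

In all the examples below, $r=s=N$, $k=0$ (so $\mu=1$), $\Xi=\{0\}$ and $\bar u=0$. Data which are not specified are zero. State coordinates occurring in $F_{ij}$ are understood to be truncated to $[-1,1]$, as is the control in Example 4.1. This affects no feasible process, and it makes (A) hold with an absolute constant $M$.

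**EXAMPLE 4.1** Let $U_{ij}=[0,1]$, and let $a_{ij}=u$, $c_{ij}=u(1-4x)$ on $K^\circ$. The control $\bar u=0$ is a local minimum. It has a multiplier of radius $0$, with $p=q=0$, for which $\Delta_0=\Delta_1=0$. Thus neither a necessary condition for a local minimum nor the exact pointwise maximum principle excludes it.

On any row, however, the control $v\equiv1$ gives $X_i=i/N$. Whatever the multiplier, it increases (12) by
$$-N^{-2}\sum_{i<N}(1-4i/N)=N^{-1}(1-2/N).$$
Hence $\Delta_2\ge1-2/N$, and Theorem 4.1(a) shows that $\bar u$ is not optimal for large $N$.

The difference between the two exponents in Theorem 4.1 cannot be removed, even by allowing multipliers of radius $1$.

**THEOREM 4.2** *For every sufficiently large $N$ there are problems (6) with $r=s=N$, $k=0$, $n_1,n_2,m\le2$ and $M$ independent of $N$, having a global minimum point at which, respectively,*

*(a) every multiplier of radius at most $1$ has $\Delta_2\ge h^{1/3}/32$;*

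*(b) every multiplier of radius at most $1$ has $\Delta_1\ge h^{1/2}/12$.*

Proof. Put $\chi(u)=\min\{\max\{u-2,0\},1\}$. This function vanishes for $u\le2$ and maps $[0,3]$ onto $[0,1]$.

(a) For large $N$ there are signs $\sigma_{ij}=\pm1$, $0\le i,j<N$, such that
$$\sum_i\Bigl|\sum_{j\in T}\sigma_{ij}\Bigr|\ge\frac{N\sqrt{|T|}}{16}\quad\text{whenever }|T|\le N^{2/3},\qquad\sum_i\Bigl|\sum_j\sigma_{ij}\Bigr|\le2N^{3/2}.\tag{25}$$
This is an elementary case of the phenomenon studied by Kashin (1977). To prove it, choose the signs independently and uniformly. By the Paley–Zygmund inequality, $|\sum_{j\in T}\sigma_{ij}|\ge\sqrt{|T|}/2$ with probability at least $3/16$. By Hoeffding's inequality, this occurs for at least $N/8$ indices $i$, except with probability at most $e^{-N/128}$. There are at most $(N+1)^{N^{2/3}}$ sets $T$, so the first property holds with probability tending to $1$. The second holds with probability at least $1/2$ by Markov's inequality.

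Let $\varepsilon=N^{-1/3}/16$, $U_{ij}=[0,3]$, $x\in\mathbb R$ and $y=(y',y'')\in\mathbb R^2$. For $i,j<N$ put
$$a_{ij}=\chi(u),\qquad b_{ij}=\chi(u)\,(1,\sigma_{ij}),\qquad c_{ij}=\chi(u)(y'-\varepsilon),$$
$$c_{iN}=|y''|,\qquad c_{Nj}=3\min\{x,1-x\}.$$

Let $J_0$ be the cost without the terms $c_{Nj}$. As a function of the array $\chi_{ij}=\chi(u_{ij})$, it has Lipschitz constant at most $3$ for the norm $N^{-2}\sum|\chi_{ij}|$. Replace each row of this array by the nearer of the constant rows $0$ and $1$. The array moves by $N^{-1}\sum_j\min\{x_{Nj},1-x_{Nj}\}$. Hence $J$ is at least the value of $J_0$ at the rounded array. If $T$ is the set of rows rounded to $1$ and $n=|T|$, this gives
$$J\ge\frac{n(n-1)}{2N^2}-\frac{\varepsilon n}N+\frac1{N^2}\sum_i\Bigl|\sum_{j\in T}\sigma_{ij}\Bigr| .$$
For $n\le N^{2/3}$ the last term is at least $\varepsilon n/N$, by (25). For $n>N^{2/3}$ the first term is at least $\varepsilon n/N$. Thus $J\ge0$, and $\bar u=0$ is optimal.

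On $K^\circ$ the functions $F_{ij}$ vanish for $u<2$. For a multiplier of radius at most $1$, (8) therefore gives $q_{ij}=q_{iN}=(0,\theta_i/N)$ with $|\theta_i|\le1$, for $i<N$. The control $v\equiv3$ on row $j$ gives $X_N=1$, and increases (12) by $\varepsilon/N+N^{-2}\sum_i\theta_i\sigma_{ij}$. Summing over $j$ and using (25), we obtain $\Delta_2\ge\varepsilon-2N^{-1/2}\ge\varepsilon/2$ for large $N$.

(b) Let $\varepsilon=N^{-1/2}/4$, $x=(x',x'')$ and $u=(u',u'')\in[0,3]^2$. Write $\chi_1=\chi(u')$ and $\chi_2=\chi(u'')$. For $i<N$ put
$$a_{iN}=(\chi_1,\chi_2),\qquad c_{iN}=\chi_2\,(x''-\varepsilon)+3\sum_{l=1}^2\min\{\chi_l,1-\chi_l\},$$
and let $g=|x'_{NN}-(1+\varepsilon)x''_{NN}|$.

As in (a), rounding all $\chi_l$ to the nearer of $0$ and $1$ does not increase the cost. If $\chi_1$ and $\chi_2$ then equal $1$ at $n'$ and $n$ points respectively, we have
$$NJ=\frac{n(n-1)}{2N}-\varepsilon n+|n'-n-\varepsilon n| .$$
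If $\varepsilon n\le1/2$, the last term is at least $\varepsilon n$. Otherwise $n>2\sqrt N$, and the first term is at least $\varepsilon n$. So $\bar u=0$ is optimal.

A multiplier of radius at most $1$ has $p_{iN}=\theta\,(1,-1-\varepsilon)$, with $\theta$ independent of $i$. The controls $(3,0)$ and $(0,3)$ increase $H_{iN}$ by $\theta/N$ and $(\varepsilon-(1+\varepsilon)\theta)/N$, respectively. One of these numbers is at least $\varepsilon/(3N)$. Hence $\Delta_1\ge\varepsilon/3$. ∎

One may ask whether sets other than rows and columns give further first-order conditions. For smooth data, the next theorem bounds the gain from a variation on any subset of $K^\circ$ by $\Delta_2$ and a term of higher order in the measure of that subset.

**THEOREM 4.3** *In addition to (A), suppose that all $F_{ij}$ and $g$ have derivatives which are Lipschitzian with constant $M$. Let a multiplier of radius $0$ be given at a feasible pair $(\bar\xi,\bar u)$. If $(\bar\xi,u)$ is feasible and $u=\bar u$ outside a set $D\subset K^\circ$, then*
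$$\lambda\bigl(J(\bar\xi,u)-J(\bar\xi,\bar u)\bigr)\ge-\Delta_2-C\,\omega(D)^{3/2}.$$

Proof. Identity (24) now applies to the original data. It shows that $-\pi_{ij}$ is the gradient of $(\mu\mid\Phi(\bar\xi,\bar u,\gamma))$ with respect to $\gamma_{ij}$ at $\gamma=0$. By Proposition 2.1, $|\Phi(\bar\xi,\bar u,\gamma)-\Phi(\bar\xi,\bar u,0)|\le C\sum\omega_{ij}|\gamma_{ij}|$. Hence $|\pi_{ij}|\le C\omega_{ij}$.

Define
$$R_{ij}(x,y,v)=H_{ij}(x,y,v)-\bar H_{ij}-(p_{ij}\mid x-\bar x_{ij})-(q_{ij}\mid y-\bar y_{ij}).$$
By (8), this is the increment of $(\pi_{ij}\mid F_{ij})$ minus its linear part in the states. So $R_{ij}$ and its gradient are Lipschitzian in $(x,y)$ with constant $C\omega_{ij}$. Moreover, $R_{ij}$ and its gradient in $(x,y)$ vanish at the reference point.

Put $t=\omega(D)^{1/2}\le1$. Let $rd_j$ and $sd'_i$ be the numbers of points of $D$ with second coordinate $j$ and first coordinate $i$, respectively. Then $\sum\beta_jd_j=\sum\alpha_id'_i=t^2$. Call row $j$ *heavy* if $d_j>t$. There are at most $ts$ heavy rows. Let $D_1$ be the part of $D$ in heavy rows, and let $D_2=D\setminus D_1$. Then $D_1$ has at most $ts$ points in each column, and $D_2$ has at most $tr$ points in each row.

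For $l=1,2$, let $u^l$ equal $u$ on $D_l$ and $\bar u$ elsewhere. Let $X$ be the array of row trajectories (11) for $u^1$, with $X_{is}=\bar x_{is}$. Let $Y$ be the array of column trajectories for $u^2$, with $Y_{rj}=\bar y_{rj}$. Gronwall's inequality gives $|X_{ij}-\bar x_{ij}|\le Cd_j$ and $|Y_{ij}-\bar y_{ij}|\le Cd'_i$.

Let $(x,y)$ be the states for $u$, and put $E=|x-X|+|y-Y|$. The increments of $x-X$ and $y-Y$ are, respectively,
$$r^{-1}O(E+d'_i+\mathbf 1_{D_2})\qquad\text{and}\qquad s^{-1}O(E+d_j+\mathbf 1_{D_1}).$$
Proposition 2.1 gives $\max E\le Ct$ and $\sum\omega_{ij}E_{ij}\le Ct^2$.

By (24) and feasibility,
$$-\lambda\bigl(J(\bar\xi,u)-J(\bar\xi,\bar u)\bigr)=\sum_KR_{ij}(x,y,u)+O(E_{rs}^2),$$
and $E_{rs}^2=O(t^4)$. Along a row $e$, the terms containing $p$ in $\sum_iR_{ij}(X,\bar y,u^1)$ telescope to zero. This sum therefore equals $\mathcal H_e(u^1|_e)-\mathcal H_e(\bar u|_e)$. The same argument applies to columns, so
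$$\sum_K\bigl[R_{ij}(X,\bar y,u^1)+R_{ij}(\bar x,Y,u^2)\bigr]\le\Delta_2 .$$

It remains to estimate $|R_{ij}(x,y,u)-R_{ij}(X,\bar y,u^1)-R_{ij}(\bar x,Y,u^2)|$.

- On $D_1$ it is at most $C\omega_{ij}(t+d'_i)$. Since the heavy rows have total $\beta$-weight at most $t$, the sum is $O(t^3)$.
- On $D_2$ we have $X=\bar x$ and $u^1=\bar u$. The expression is at most $C\omega_{ij}t$, and the sum is $O(t^3)$.
- Outside $D$, all three controls equal $\bar u$. The properties of the gradient of $R_{ij}$ give the bound $C\omega_{ij}\bigl[(E_{ij}+d_j+d'_i)E_{ij}+d_jd'_i\bigr]$, whose sum is again $O(t^3)$.

Adding these estimates proves the theorem. ∎

**REMARK 4.1** Theorem 4.1 is false with radius $0$. With the conventions of the examples and $\chi$ as above, take $U_{ij}=[0,3]$, $a_{iN}=\chi(u)$, $c_{iN}=\min\{\chi(u),1-\chi(u)\}$ and $g=|x_{NN}-h/2|$. Rounding each $\chi(u_{iN})$ to the nearer of $0$ and $1$ does not increase the cost, and makes $x_{NN}$ a multiple of $h$. Hence $\bar u=0$ is optimal. Every multiplier of radius less than $h/2$ has $p_{iN}=1$ for all $i$, and therefore $\Delta_1\ge1$.
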